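# An anchored Newton-CG method for second-order stationary points of nonconvex equality constrained optimization, with fifth-root dependence on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradient evaluations and matrix-vector products are needed to find an $(\epsilon,\sqrt\epsilon)$-second-order stationary point (SOSP) of a nonconvex equality constrained problem in $n$ variables, given a nearly feasible point. Without a constraint qualification, He, Lu and Pong proved the bound $\widetilde O(\epsilon^{-11/2}\min\{n,\epsilon^{-5/4}\})$. Under their assumptions we obtain $\widetilde O(n^{1/5}\epsilon^{-7/2})$ throughout the range $n\le\epsilon^{-5/4}$ in which their bound depends on $n$, and we improve their bound for all larger $n$ as well. Under their generalized linear independence constraint qualification (GLICQ), we obtain $\widetilde O(\epsilon^{-3/2}\min\{n^{1/3},\epsilon^{-1/4}\})$.

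The exponent $1/5$ is below the exponent $1/3$ known from reusing Hessians in unconstrained optimization. We prove that it is optimal, even for randomized algorithms, in the model that charges a fixed price for a full Hessian. We also show that the second-order condition can be met exactly, at polynomial cost.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. The goal is an approximate SOSP. The cost measure is the *operation complexity*, which counts function and gradient evaluations and products of derivative matrices with vectors.

Xie and Wright [16] bounded this cost for a proximal augmented Lagrangian (AL) method under a constraint qualification. He, Lu and Pong [9] improved their bound and also treated problems without a constraint qualification. Later work reduced the number of iterations when the constraint gradients are linearly independent. Goyens, Eftekhari and Boumal [8] reach an $(\epsilon,\sqrt\epsilon)$-SOSP in $O(\epsilon^{-2})$ iterations, and Dimou and O'Neill [6] and Pei et al. [13] in $O(\epsilon^{-3/2})$. For a different notion of criticality, Cartis, Gould and Toint [3] have an evaluation bound of the same form $\epsilon_1^{-2}\epsilon_2^{-3}$ as our iteration bound without a constraint qualification. Our subject is the cost of the iterations, and above all its dependence on $n$ and $m$.

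In unconstrained optimization this dependence can be reduced by reusing Hessians. Doikov, Chayti and Jaggi [7] replaced the factor $n$ in $n\epsilon^{-3/2}$ by $n^{1/2}$. For first-order stationary points, Adil, Bullins, Sidford and Zhang [1] and Chen, Liu, Luo and Zhang [4] replaced it by $n^{1/3}$. Wu et al. [15] give lower bounds for the underlying trade-off between gradients and Hessians.

We also reuse derivatives, as preconditioners. Let $\tau$ be the curvature tolerance. A step of suitable length $r$ lowers a merit function by about $\tau r^2$ and changes the Hessian by up to $\tau$. A stored Hessian therefore gives condition number $\kappa$ for $\kappa$ steps. The cost per step is then $\sqrt\kappa+n/\kappa$, which leads to $n^{1/3}$.

To do better, we add a weak proximal term centered at the *anchor*, the point where the Hessian was stored. Moving the anchor by $\kappa r$ lowers the merit function by about $\tau\kappa^2r^2$, as much as $\kappa^2$ steps. The amortized cost becomes $\sqrt\kappa+n/\kappa^2$, which leads to $n^{1/5}$. The proximal term perturbs the gradient by $\kappa\tau r$. Without a constraint qualification this is affordable, because $\tau r$ is of order $\epsilon^2$ while the gradient tolerance is $\epsilon$. Proximal terms appear in [16] for another purpose, and the accounting is akin to the "improve or localize" principle of [10].

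Our contributions are as follows.

- We improve the operation complexity of [9] for nonlinear constraints, for all dimensions and tolerances, with and without GLICQ (Theorems 4.2 and 4.3).
- We prove a lower bound on the trade-off between full Hessians and products, which matches the exponent $1/5$ (Theorem 5.1 and Corollary 5.2).
- We show that, under the assumptions of [9], the curvature tolerance can be set to zero (Theorem 4.4).

**Table 1.** Operation complexity of finding an $(\epsilon,\sqrt\epsilon)$-SOSP, up to logarithmic factors. The first row is quoted from [9].

| Method | GLICQ | Operations |
|---|---|---|
| Proximal AL [16] | yes | $\epsilon^{-11/2}\min\{n,\epsilon^{-3/4}\}$ |
| Newton-CG AL [9] | yes | $\epsilon^{-7/2}\min\{n,\epsilon^{-3/4}\}$ |
| This paper | yes | $\epsilon^{-3/2}\min\{n^{1/3},\epsilon^{-1/4}\}$ |
| Newton-CG AL [9] | no | $\epsilon^{-11/2}\min\{n,\epsilon^{-5/4}\}$ |
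| This paper, $n\le\epsilon^{-5/4}$ | no | $\epsilon^{-7/2}n^{1/5}$ |
| This paper, all $n$ | no | $\epsilon^{-7/2}\min\{n^{1/5}+n^{1/3}\epsilon^{1/6}+n^{1/2}\epsilon^{5/8},\ \epsilon^{-5/4}\}$ |

Section 2 fixes notation. Section 3 describes one step of the method, and Section 4 gives the method and its complexity. Section 5 states the lower bound. All proofs are in Section 6, and Section 7 lists open questions.

## 2 Notation and preliminaries

Norms are Euclidean or spectral, and $\|v\|_W^2=v^TWv$. We write $J(x)=\nabla c(x)^T$, $\bar m=\min\{m,n\}$ and $\ell(x,\lambda)=f(x)+\lambda^Tc(x)$. Derivatives of $\ell$ are taken in $x$. Unless stated otherwise, $\epsilon_1,\epsilon_2,\delta\in(0,1)$.

**Definition 2.1** ([9]). A point $x$ is an *$(\epsilon_1,\epsilon_2)$-SOSP* of (1) if, for some $\lambda\in\mathbb R^m$,
$$\|\nabla\ell(x,\lambda)\|\le\epsilon_1,\qquad \|c(x)\|\le\epsilon_1,\qquad v^T\nabla^2\ell(x,\lambda)v\ge-\epsilon_2\|v\|^2\quad\forall v\in\ker J(x).$$

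An *operation* is an evaluation of $f$, $\nabla f$ or $c$, or one product $J(x)v$, $J(x)^Tw$ or $\nabla^2\ell(x,\lambda)v$. A gradient or Hessian-vector product of the AL function, the unit used in [9], consists of a bounded number of operations. As in [9], other arithmetic is not counted.

## 3 A preconditioned Newton-CG step

Let $g\in\mathbb R^n$, $\tau,r>0$ and $\kappa\ge1$. Suppose that a symmetric matrix $H$ and a matrix $E$ with $n$ columns are available through products. Put
$$G=E^TE,\qquad Z=G+\tau I,\qquad W_j=H+jZ\quad(j=1,2,3),$$
and let $U\ge\|H\|+3\|G\|+3\tau$. Suppose also that a symmetric $\bar H$ and a matrix $\bar E$ are stored, with
$$\|H-\bar H\|\le\kappa\tau,\qquad\|E-\bar E\|^2\le\kappa\tau.\tag{2}$$
With $\bar G=\bar E^T\bar E$, define the preconditioner $B\succ0$ by
$$\bar W=\bar H+4\bar G+7\kappa\tau I,\qquad\bar\nu=\max\{0,-\lambda_{\min}(\bar W)\},\qquad B=\bar W+\bar G+(2\bar\nu+\kappa\tau)I.$$

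As in [14], the step combines conjugate gradients (CG) with a randomized Lanczos oracle. Both are recalled in Appendix A.

**Algorithm 1** (with failure probability $\delta'$).

1. Apply the Lanczos oracle to $B^{-1/2}W_1B^{-1/2}$, with norm bound $32$, tolerance $1/(20\kappa)$ and failure probability $\delta'$. If it returns a vector $v$, choose $d=\pm B^{-1/2}v$ with $g^Td\le0$, and return $s=\sqrt\tau\,r\,d/\|d\|_Z$ with type DESC.
2. Otherwise, apply $\lceil5\sqrt\kappa\ln(4\sqrt{U/\tau})\rceil$ iterations of CG with preconditioner $B$ to $W_3d=-g$, starting from $0$.
3. If $\|d\|_{W_3}^2>\tau r^2$, return $s=\sqrt\tau\,r\,d/\|d\|_{W_3}$ with type DESC. Otherwise return $s=d$ with type STOP.

**Theorem 3.1.** *Algorithm 1 uses $O(\sqrt\kappa\log(nU/(\tau\delta')))$ products with $H$ and $G$. If (2) holds, then with probability at least $1-\delta'$ its output satisfies $\|s\|_Z^2\le\tau r^2$, and hence $\|s\|\le r$, together with the following.*

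*(i) For type DESC, $g^Ts+\frac12s^THs+\frac14s^TGs\le-\frac14\tau r^2$.*

*(ii) For type STOP, $W_2\succeq0$ and $\|W_3s+g\|\le\tau r$.*

## 4 An anchored Newton-CG method for problem (1)

We use the two assumptions of [9].

**Assumption 4.1.**

(a) A point $z$ with $\|c(z)\|\le\epsilon_1/2$ is known.

(b) There are constants $f_{\rm hi}$, $f_{\rm low}$ and $\gamma>0$, independent of the tolerances, with $f(z)\le f_{\rm hi}$ and $f+\frac\gamma2\|c\|^2\ge f_{\rm low}$ on $\mathbb R^n$.

(c) For some $\delta_f,\delta_c>0$, the set $\mathcal S=\{x:f(x)\le f_{\rm hi}+\delta_f,\ \|c(x)\|\le1+\delta_c\}$ is compact. The Hessians of $f$ and of the $c_i$ are Lipschitz on a convex open neighborhood of $\mathcal S$.

**Assumption 4.2** (GLICQ). $J(x)$ has full row rank for all $x\in\mathcal S$.

By compactness there is an $L\ge2$ with the following properties.

- $\gamma\le L$ and $f_{\rm hi}-f_{\rm low}+\gamma\le L$.
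- On each ball of radius $1/L$ centered in $\mathcal S$, the functions $f$ and $w^Tc$ with $\|w\|=1$ have gradient norm, Hessian norm and Hessian Lipschitz constant at most $L$.
- When GLICQ is assumed, $JJ^T\succeq L^{-2}I$ on $\mathcal S$.

Constants in $O(\cdot)$ depend only on $L$. The notation $\widetilde O(\cdot)$ also hides powers of $\log(n/(\epsilon_1\epsilon_2\delta))$.

The method has two variants. Variant I needs no constraint qualification and uses $\Lambda=1/\epsilon_1$ and $\rho=34L\epsilon_1^{-2}$. Variant II assumes GLICQ and uses $\Lambda=1$ and $\rho=0$. For a small constant $\theta>0$, both use
$$\tau=\min\{\epsilon_2/3,\sqrt{\Lambda\epsilon_1}\},\qquad r=\theta\tau/\Lambda,\qquad U_H=18L^3\Lambda,\qquad U_E=8\rho L^2.$$

The method keeps an anchor $y$ for the Hessian and an anchor $y'$ for the Jacobian. With $\tilde c=c-c(z)$ as in [9], its merit function is
$$F(x)=f(x)+\frac\rho2\|\tilde c(x)\|^2+\frac\rho2\|c(x)-c(y)\|^2+\phi(x-y)+\phi(x-y'),$$
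where $\phi$ is the Huber function
$$\phi(u)=\max_{\|v\|\le\epsilon_1/4}\{v^Tu-16\|v\|^2/\tau\}.$$

At a point $x$, write $J=J(x)$ and $q=\nabla\phi(x-y)+\nabla\phi(x-y')$. Variant II also uses the approximate inverse and approximate projector
$$Q=L^{-2}\sum_{i=0}^{p-1}(I-L^{-2}JJ^T)^i,\qquad P=I-J^TQJ,\qquad p=\lceil2L^4\ln(1/r)\rceil.$$
The following table defines the local model and, for a given $s$, the update. The update in Variant II is the classical second-order correction [12].

| | Variant I | Variant II |
|---|---|---|
| $\lambda$ | $\rho(2c(x)-c(z)-c(y))$ | $-QJ(\nabla f(x)+q)$ |
| $g$ | $\nabla\ell(x,\lambda)+q$ | $\nabla\ell(x,\lambda)+q$ |
| $H$ | $\nabla^2\ell(x,\lambda)$ | $P\nabla^2\ell(x,\lambda)P$ |
| $E$ | $\sqrt{8\rho}\,J$ | $0$ |
| $d$ | $s$ | $Ps$ |
| $x^+$ | $x+d$ | $x+d-J^TQ\tilde c(x+d)$ |
| $\mu$ | $24\rho Jd$ | $-QJ\nabla^2\ell(x,\lambda)d$ |

**Algorithm 2** (with parameter $\kappa\ge1$).

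Set $x=y=y'=z$. If $\kappa\tau\ge U_H$, set $\bar H=0$ and always skip step 1. If $\kappa\tau\ge U_E$, set $\bar E=0$ and always skip step 2.

1. In the first iteration, or if $\max\{\|x-y\|,\sqrt\rho\,\|c(x)-c(y)\|\}>\kappa r$, set $y=x$ and then form and store $\bar H=H$.
2. In the first iteration, or if $\|x-y'\|>\sqrt{\kappa/\tau}\,r$, set $y'=x$ and form and store $\bar E=E$.
3. Obtain $s$ from Algorithm 1 with $U=U_H+3U_E+3$ and $\delta'=\delta/(1+8L/(\tau r^2))$.
4. If the type is STOP, output $(x+d,\lambda+\mu)$. Otherwise set $x\leftarrow x^+$ and go to step 1.

To state its complexity, put
$$T=\Lambda^2\tau^{-3},\qquad\Gamma=\Lambda\epsilon_1/\tau^2\ge1,\qquad\omega(t)=t\min\{t,\Gamma\}.$$

**Theorem 4.1.** *Let Assumption 4.1 hold, and Assumption 4.2 in Variant II. There is a $\theta>0$, depending only on $L$, such that for every $\kappa\ge1$ the following hold with probability at least $1-\delta$.*

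*(i) Algorithm 2 outputs an $(\epsilon_1,\epsilon_2)$-SOSP after $O(T)$ iterations.*

*(ii) It forms $O(T/\omega(\kappa))$ matrices $\bar H$ and $O(T/\omega(\sqrt{\kappa/\tau}))$ matrices $\bar E$.*

*(iii) Apart from forming these matrices, it uses $\widetilde O(T\sqrt\kappa)$ operations.*

### 4.1 Operation complexity without constraint qualification

**Theorem 4.2.** *Under Assumption 4.1, Variant I with $\kappa$ given by (7) finds an $(\epsilon_1,\epsilon_2)$-SOSP, with probability at least $1-\delta$, in*
$$\widetilde O\big(\epsilon_1^{-2}\epsilon_2^{-3}(N_1+N_2)\big)$$
*operations, where*
$$N_1=\min\{n^{1/5}+(n\epsilon_2^2)^{1/3},\ (\epsilon_1\epsilon_2)^{-1/2}\},\qquad N_2=\min\{(\bar m\epsilon_2)^{1/3}+\bar m^{1/2}\epsilon_2^{5/4},\ \epsilon_1^{-1}\epsilon_2^{-1/2}\}.$$
*In particular, the bound is $\widetilde O(n^{1/5}\epsilon_1^{-2}\epsilon_2^{-3})$ whenever $n\le\epsilon_2^{-5/2}$.*

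The corresponding bound in [9] is $\widetilde O(\epsilon_1^{-4}\max\{\epsilon_1^{-2}\epsilon_2,\epsilon_2^{-3}\}\min\{n,\epsilon_1^{-1}\epsilon_2^{-1/2}\})$.

### 4.2 Operation complexity under constraint qualification

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, Variant II with $\kappa$ given by (7) finds an $(\epsilon_1,\epsilon_2)$-SOSP, with probability at least $1-\delta$, in*
$$\widetilde O\big(\tau^{-3}\min\{n^{1/5}+(n\tau^2/\epsilon_1)^{1/3},\ \tau^{-1/2}\}\big),\qquad\tau=\min\{\epsilon_2/3,\sqrt{\epsilon_1}\},$$
*operations. This is $\widetilde O(\epsilon^{-3/2}\min\{n^{1/3},\epsilon^{-1/4}\})$ for the tolerances $(\epsilon,\sqrt\epsilon)$, and $\widetilde O(\epsilon^{-3}\min\{n^{1/5},\epsilon^{-1/2}\})$ for $(\epsilon,\epsilon)$.*

### 4.3 Removing the curvature tolerance

The bounds above, like those of [9], diverge as $\epsilon_2\to0$. Compactness of $\mathcal S$ allows this to be avoided.

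**Theorem 4.4.** *Let the constants also depend on $\delta_f$ and on a known bound for the diameter of $\mathcal S$. With probability at least $1-\delta$, an $(\epsilon,0)$-SOSP can be found within the bounds of Theorem 4.2, or of Theorem 4.3 under GLICQ, evaluated at $\epsilon_1=\epsilon_2=\epsilon$.*

These costs are at most $\widetilde O(\epsilon^{-13/2})$ and $\widetilde O(\epsilon^{-7/2})$. Both are below the dimension-free costs $\widetilde O(\epsilon^{-27/4})$ and $\widetilde O(\epsilon^{-17/4})$ in [9] for the weaker $(\epsilon,\sqrt\epsilon)$ guarantee.

**Remark 4.5.** The comparison with [9] has the following qualifications.

- Algorithm 2 takes $L$ as input, whereas [9] uses a line search and a sufficiently large initial penalty.
- Unless $\bar H$ and $\bar E$ are both set to zero, it stores and factors dense matrices, as other methods that reuse Hessians do.
- All our guarantees hold with probability $1-\delta$. In [9] only the curvature guarantee is random.
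- We do not revisit the separate bounds of [9] for affine $c$.

## 5 A lower bound

A *product query* at $(x,v,w)$ returns $f(x)$, $\nabla f(x)$, $c(x)$, $J(x)v$, $J(x)^Tw$ and $\nabla^2\ell(x,w)v$. A *full query* at $x$ returns all derivatives of $f$ and $c$ of order at most two. Algorithms may be randomized and may query arbitrary points.

**Theorem 5.1.** *There are absolute constants $L_0,c_0>0$ with the following property. Let $\epsilon_1\le1/2$, $1\le\Lambda\le1/\epsilon_1$, $1\le\kappa\le\Lambda/\epsilon_2$ and $T_0=\Lambda^2\epsilon_2^{-3}$. Suppose an algorithm makes at most*
$$c_0T_0/\kappa^2\ \text{ full queries}\qquad\text{and}\qquad c_0T_0\sqrt\kappa\ \text{ product queries}.$$
*Then there is a problem on which it outputs an $(\epsilon_1,\epsilon_2)$-SOSP with probability at most $1/4$. This problem satisfies Assumption 4.1 with $L=L_0$ and $z=0$. It has one constraint, $\|\nabla c\|\ge1/\Lambda$ everywhere, and dimension polynomial in $T_0$.*

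Following [4, 7], charge $1$ for a product query and a price $\pi\ge1$ for a full query. Consider the least worst-case cost of succeeding with probability $1/2$ on all problems with $L=L_0$, for $\epsilon_1\le1/2$.

**Corollary 5.2.** *Up to factors logarithmic in the dimension and the tolerances, this cost is:*

*(i) $\pi^{1/5}\epsilon_1^{-2}\epsilon_2^{-3}$ without a constraint qualification, for $1\le\pi\le\epsilon_2^{-5/2}$;*

*(ii) $\epsilon^{-3}\min\{\pi^{1/5},\epsilon^{-1/2}\}$ under GLICQ, for $\epsilon_1=\epsilon_2=\epsilon$ and all $\pi\ge1$.*

The hard problems have dimension larger than $\pi$. Thus the exponent $1/5$ is optimal as a function of the price of a Hessian. We do not prove that it is optimal as a function of $n$ itself.

## 6 Proof of the main results

### 6.1 Proof of the result in Section 3

**Lemma 6.1.** *Under (2), the following hold.*

*(i) $-32B\preceq W_1\preceq W_3\preceq4B$.*

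*(ii) If $W_2\not\succeq0$, then $\lambda_{\min}(B^{-1/2}W_1B^{-1/2})\le-1/(19\kappa)$.*

*(iii) If $W_2\succeq0$, then $W_3\succeq Z$ and $B\preceq19\kappa W_3$.*

*Proof.* Put $\Delta=\kappa\tau\ge\tau$. By (2), $G\preceq2\bar G+2\Delta I$ and $\bar G\preceq2G+2\Delta I$. Hence
$$W_2\preceq\bar W\preceq H+8G+16\Delta I.\tag{3}$$
The definition of $B$ gives $\pm\bar W\preceq B$ and $\bar G+\Delta I\preceq B$, so $G\preceq2B$. Therefore $W_3=W_2+G+\tau I\preceq4B$ and $W_1\succeq\bar W-7G-16\Delta I\succeq-31B$. This proves (i).

Let $\nu=\max\{0,-\lambda_{\min}(W_2)\}$. By (3), $\bar\nu\le\nu$ and
$$B\preceq W_2+8G+(19\Delta+2\nu)I\preceq W_2+2\nu I+19\kappa Z.$$
For $\nu=0$ this gives (iii). For $\nu>0$, let $v$ be a unit eigenvector of $W_2$ for the eigenvalue $-\nu$. Then $v^TW_1v=-(\nu+v^TZv)$ and $v^TBv\le19\kappa(\nu+v^TZv)$, which gives (ii). ∎

*Proof of Theorem 3.1.* The product count follows from Appendix A and step 2. By Lemma 6.1(i) and (ii), with probability at least $1-\delta'$ either step 1 returns a vector or $W_2\succeq0$. We work on this event.

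If step 1 returns a vector, then $g^Ts\le0$, $s^THs\le-s^TZs=-\tau r^2$ and $s^TGs\le\tau r^2$. So (i) holds.

Otherwise $W_3\succeq Z$, and the preconditioned system has condition number at most $76\kappa$. Let $d^*=-W_3^{-1}g$. Appendix A gives $g^Td=-\|d\|_{W_3}^2$ and $\|d-d^*\|_{W_3}\le\frac12\sqrt{\tau/U}\,\|d^*\|_{W_3}$. The triangle inequality then gives $\|d-d^*\|_{W_3}\le\sqrt{\tau/U}\,\|d\|_{W_3}$, and hence
$$\|W_3d+g\|\le\sqrt\tau\,\|d\|_{W_3}.$$
In both cases of step 3, $\|s\|_Z^2\le\|s\|_{W_3}^2\le\tau r^2$. For type STOP, the display proves (ii). For type DESC, we have $g^Ts\le-\tau r^2$ and $\frac12s^THs+\frac14s^TGs\le\frac12\|s\|_{W_3}^2=\frac12\tau r^2$, which proves (i). ∎

### 6.2 Proof of the results in Section 4

In Lemmas 6.2–6.5, $C$ and $O(\cdot)$ depend only on $L$, and not on $\theta$. We take $\theta$ small enough for the finitely many inequalities that require it. In particular, each step stays within distance $1/L$ of its starting point. We often use
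$$\Lambda r=\theta\tau,\qquad\rho\le C\Lambda^2,\qquad\tau r\le\theta\epsilon_1.$$

The function $\phi$ equals $\tau\|u\|^2/64$ for $\|u\|\le8\epsilon_1/\tau$, and it is at least $\epsilon_1\|u\|/8$ otherwise. Its gradient is $\tau/32$-Lipschitz and has norm at most $\epsilon_1/4$. Since $\epsilon_1/(\tau r)\ge\Gamma$, it follows that
$$\|q\|\le\epsilon_1/2,\qquad\phi(u)\ge\tau r^2\omega(t)/64\quad\text{whenever }\|u\|\ge tr.\tag{4}$$

In Variant II, for $x\in\mathcal S$ we have $0\preceq I-JJ^TQ=(I-L^{-2}JJ^T)^p\preceq r^2I$. The singular value decomposition of $J$ then gives
$$\|Q-(JJ^T)^{-1}\|\le L^2r^2,\quad\|QJ\|\le L,\quad\|P\|\le1,\quad\|P^2-P\|\le r^2,\quad\|JP\|\le Lr^2.\tag{5}$$

Call a state $(x,y,y')$ *admissible* if $F(x)\le f(z)$ and, in Variant II, $\|\tilde c(x)\|\le C_1r^3$. The constant $C_1$ is fixed in Lemma 6.4, and we require $C_1r\le1$. The initial state is admissible, and moving an anchor to $x$ preserves admissibility.

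**Lemma 6.2.** *In an admissible state, $x\in\mathcal S$, $F(x)\ge f(z)-L$, $\|\lambda\|\le C\Lambda$, $\|H\|\le U_H$ and $\|E\|^2\le U_E$. In Variant I, also $\|\tilde c(x)\|\le\epsilon_1/4$.*

*Proof.* We have $f(x)\le F(x)\le f_{\rm hi}$. Assumption 4.1 gives $f+\gamma\|\tilde c\|^2\ge f_{\rm low}-\gamma\ge f(z)-L$. In Variant I this yields the lower bound on $F$ and
$$(\rho/2-\gamma)\|\tilde c(x)\|^2+\tfrac\rho2\|c(x)-c(y)\|^2\le L.$$
Since $\rho/2-\gamma\ge16L\epsilon_1^{-2}$, both norms are at most $\epsilon_1/4$. So $x\in\mathcal S$ and $\|\lambda\|\le17L\Lambda$.

In Variant II, $\|c(x)\|\le\epsilon_1/2+r^2\le1$. So $x\in\mathcal S$, $F(x)\ge f_{\rm low}-\gamma/2$, and $\|\lambda\|\le L(L+1)$ by (5). In both variants, the matrix bounds follow from $\|H\|\le L(1+\|\lambda\|)$ and $\|J\|\le L$. ∎

**Lemma 6.3.** *If all states so far are admissible, then (2) holds in step 3.*

*Proof.* If step 1 or step 2 is always skipped, the corresponding inequality follows from Lemma 6.2. Otherwise $\kappa\tau<U_H$ gives $\kappa r\le C\theta\le1/L$, and $\kappa\tau<U_E$ gives $\sqrt{\kappa/\tau}\,r\le C\theta\le1/L$. So the Lipschitz bounds apply between $x$ and the relevant anchor. In particular,
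$$\|E-\bar E\|^2\le8\rho L^2\kappa r^2/\tau\le C\theta^2\kappa\tau.$$

In Variant I, the multipliers in $H$ and $\bar H$ differ by $2\rho(c(x)-c(y))$, whose norm is at most $2\sqrt\rho\,\kappa r$. Hence $\|H-\bar H\|\le C\Lambda\kappa r=C\theta\kappa\tau$.

In Variant II, $y'$ never moves. By (5), replacing $Q$ by $(JJ^T)^{-1}$ changes $H$ and $\bar H$ by $O(r^2)$. After this replacement, $H$ is built by sums and products from $\nabla f+q$, $J$, $(JJ^T)^{-1}$ and the second derivatives of $f$ and $c$. Each of these is bounded by $C$ and changes by at most $C\|x-y\|$ between $y$ and $x$. So again $\|H-\bar H\|\le C\theta\kappa\tau$. ∎

**Lemma 6.4.** *Suppose the state is admissible and $s$ is of type DESC and satisfies Theorem 3.1. Then $F(x^+)\le F(x)-\tau r^2/8$, and the new state is admissible.*

*Proof.* For a displacement $e$, the two Huber terms together increase by at most $q^Te+\tau\|e\|^2/32$.

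*Variant I.* The other terms of $F$ change by exactly
$$\ell(x+s,\lambda)-\ell(x,\lambda)+\rho\|c(x+s)-c(x)\|^2.$$
The last term is at most $2\rho\|Js\|^2+C\rho r^4$, and $2\rho\|Js\|^2=\frac14s^TGs$. Taylor's theorem and Theorem 3.1(i) give
$$F(x^+)-F(x)\le-\tfrac14\tau r^2+\tfrac1{32}\tau r^2+C(\Lambda r^3+\rho r^4)\le(-\tfrac7{32}+C\theta)\tau r^2.$$

*Variant II.* From $\|\tilde c(x)\|\le r^2$ and (5) we get $\|\tilde c(x+d)\|\le Cr^2$. So $w=-J^TQ\tilde c(x+d)$ has norm at most $Cr^2$, and
$$\tilde c(x^+)=(I-JJ^TQ)\tilde c(x+d)+O(r\|w\|)=O(r^3).$$
The constant in the last bound does not involve $C_1$, and we take it as $C_1$.

Put $e=d+w$. As $\tilde c(x)$ and $\tilde c(x^+)$ are $O(r^3)$, the changes in $f$ and in $\ell(\cdot,\lambda)$ agree up to $O(r^3)$. Therefore
$$F(x^+)-F(x)\le g^Te+\tfrac12s^THs+\tfrac1{32}\tau r^2+Cr^3.$$
Since $g=P(\nabla f(x)+q)$, (5) gives $g^Td=g^Ts+O(r^3)$ and $g^Tw=O(r^4)$. So the right side is again at most $(-\frac7{32}+C\theta)\tau r^2$. ∎

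**Lemma 6.5.** *Suppose the state is admissible and $s$ is of type STOP and satisfies Theorem 3.1. Then $x+d$ is an $(\epsilon_1,\epsilon_2)$-SOSP with multiplier $\lambda+\mu$, and*
$$\|\nabla\ell(x+d,\lambda+\mu)\|\le3\epsilon_1/4.\tag{6}$$

*Proof.* In both variants,
$$\|d\|\le r,\qquad\|\mu\|\le C\Lambda r,\qquad\nabla^2\ell(x,\lambda)d+J^T\mu=(H+3G)s.$$
In Variant I the bound on $\mu$ uses $\|\mu\|=3\sqrt{8\rho}\,\|Es\|$ and $\|Es\|^2\le\tau r^2$. Taylor's theorem now gives
$$\nabla\ell(x+d,\lambda+\mu)=(W_3s+g)-3\tau s-q+O(\Lambda r^2).$$
Its norm is at most $\epsilon_1/2+C\tau r$, which proves (6).

In Variant I, $\|c(x+d)\|\le3\epsilon_1/4+Lr$ and $r\le\theta\epsilon_1$. In Variant II, $\|c(x+d)\|\le\epsilon_1/2+Cr^2$ and $r^2\le\theta^2\epsilon_1$. So $\|c(x+d)\|\le\epsilon_1$.

Let $v\in\ker J(x+d)$ be a unit vector, so that $\|Jv\|\le Lr$. In Variant I, $v^TGv\le C\rho r^2\le C\theta\tau$. In Variant II, $\|Pv-v\|\le C\theta\tau$. Also, the Hessians of $\ell$ at $(x,\lambda)$ and at $(x+d,\lambda+\mu)$ differ by at most $C\Lambda r=C\theta\tau$. Since $W_2\succeq0$,
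$$v^T\nabla^2\ell(x+d,\lambda+\mu)v\ge v^T(H+2G)v-C\theta\tau\ge-3\tau\ge-\epsilon_2.\qquad∎$$

*Proof of Theorem 4.1.* As long as every call of Algorithm 1 succeeds, Lemmas 6.2–6.4 show inductively that all states are admissible and that (2) holds. The value $F(x)$ never increases, and its total decrease is at most $L$. So there are at most $8L/(\tau r^2)=8L\theta^{-2}T$ steps of type DESC. By a union bound, all calls succeed with probability at least $1-\delta$. Lemma 6.5 then gives (i).

Consider a move of $y$ after the first iteration. If $\|x-y\|>\kappa r$, it lowers $F(x)$ by at least $\tau r^2\omega(\kappa)/64$, by (4). Otherwise it removes the term $\frac\rho2\|c(x)-c(y)\|^2>\kappa^2r^2/2$, which is larger still. Hence at most $1+64L\theta^{-2}T/\omega(\kappa)$ matrices $\bar H$ are formed. If any is formed, then $\omega(\kappa)\le(U_H/\tau)^2=O(T)$, so the term $1$ is absorbed. The same argument applies to $y'$, using $\omega(\sqrt{\kappa/\tau})\le U_E/\tau^2=O(T)$. This proves (ii).

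Computing $g$, $x^+$, $\mu$ or a product with $H$ or $G$ takes $O(\log(1/r))$ operations. So (iii) follows from Theorem 3.1. ∎

*Proof of Theorems 4.2 and 4.3.* Forming $\bar H$ takes $n$ products with $H$, and forming $\bar E$ takes $\bar m$ operations. Choose
$$\sqrt\kappa=\min\Big\{n^{1/5}+\Big(\frac n\Gamma\Big)^{1/3},\sqrt{\frac{U_H}\tau}\Big\}+\min\Big\{(\bar m\tau)^{1/3}+\Big(\frac{\bar m\sqrt\tau}\Gamma\Big)^{1/2},\sqrt{\frac{U_E}\tau}\Big\}.\tag{7}$$
If $\kappa\tau<U_H$, then $n\le\min\{\kappa^{5/2},\Gamma\kappa^{3/2}\}=\sqrt\kappa\,\omega(\kappa)$. If $\kappa\tau<U_E$, then
$$\bar m\le\min\{\kappa^{3/2}/\tau,\ \Gamma\kappa/\sqrt\tau\}=\sqrt\kappa\,\omega(\sqrt{\kappa/\tau}).$$
By Theorem 4.1, the total number of operations is therefore $\widetilde O(T\sqrt\kappa)$.

In Variant I, $\tau=\epsilon_2/3$ and $\Gamma=\tau^{-2}$, so $\sqrt\kappa=O(N_1+N_2)$. If $\epsilon_2\le n^{-2/5}$, this is $O(n^{1/5})$. In Variant II, $U_E=0$ and $\Gamma=\epsilon_1/\tau^2$, which gives Theorem 4.3. ∎

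*Proof of Theorem 4.4.* We subtract a small function that is strictly convex near $\mathcal S$, a device familiar from proofs of maximum principles. Let $D_0\ge1+\operatorname{diam}\mathcal S$, $\alpha=\min\{\epsilon,\delta_f\}/4$ and
$$\varphi(x)=1-\exp\big(-\|x-z\|^2/(4D_0^2)\big).$$
Then $0\le\varphi\le1$, $\|\nabla\varphi\|\le1$, and $\nabla^2\varphi(x)\succeq I/(6D_0^2)$ for $\|x-z\|\le D_0$.

The objective $f-\alpha\varphi$ satisfies Assumption 4.1 with $f_{\rm low}-1$ and $\delta_f/2$ in place of $f_{\rm low}$ and $\delta_f$. The associated compact set lies in $\mathcal S$. So GLICQ is inherited, and $L$ grows by at most an absolute constant.

Apply Algorithm 2 to this objective with tolerances $(\epsilon,\alpha/(6D_0^2))$. The output is within distance $D_0$ of $z$. Adding $\alpha\varphi$ back keeps the gradient norm at most $\epsilon$, by (6). It also makes the Hessian positive semidefinite on the null space of the Jacobian. ∎

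### 6.3 Proof of the results in Section 5

Notation in this subsection is local, and $C$ denotes absolute constants. We borrow randomly rotated chains and the rescaling of large queries from Carmon, Duchi, Hinder and Sidford [2]. Quadratic paths between nonconvex stages are used by Zhou [18], whose bound is extended to randomized methods in [17]. Our simulation of the rotations is related to the block Krylov reduction of [5]. The additional task here is to keep negative curvature at every unfinished point while hiding later blocks from full Hessians.

**The construction.** Let $C_0$ be a large absolute constant, and let $N_0$ be an absolute constant that is large in terms of $C_0$. Put
$$N=\lceil N_0\sqrt\kappa\rceil,\quad K=N^4,\quad R=\sqrt{C_0K},\quad\beta=13\epsilon_2,\quad r_0=\beta/\Lambda,\quad M=\lceil1/(\beta r_0^2K)\rceil.$$
We may assume $C_0\le R\le K$. Since $\beta r_0^2=13^3/T_0$ and $K\le C\kappa^2\le CT_0$,
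$$\beta r_0^2KM\le C,\qquad M\ge T_0/(C\kappa^2),\qquad MKN\ge T_0\sqrt\kappa/C.\tag{8}$$

The variable $u$ has $M$ blocks $u^j=(u^j_0,\dots,u^j_N)$. Each block has $N+1$ layers in $\mathbb R^D$, where $D>2K$ is fixed later. Write $a^j=u^j_0$, $b^j=u^j_N$ and $u^{M+1}=0$.

Let $\chi_0=\chi_N=N^{-1/2}$ and $\chi_i=1$ otherwise. Define $(Au^j)_i=\chi_iu^j_i-\chi_{i-1}u^j_{i-1}$ for $1\le i\le N$. Then $\|A\|\le2$, and summing over $i$ gives
$$\|a^j-b^j\|\le N\|Au^j\|.\tag{9}$$
The vector $p_t=(e_t,e_t/\sqrt N,\dots,e_t/\sqrt N,e_t)$ satisfies $Ap_t=0$ and $\|p_t\|^2\le3$.

Let $\psi$ be smooth and convex, with $\psi(\xi)=0$ for $\xi\le2$ and $\psi(\xi)=\xi-3$ for $\xi\ge4$. Put
$$\Phi(\alpha_1,\alpha_2,\sigma)=\sigma^2\psi\big((\alpha_1^2+\alpha_2^2)/\sigma^2\big).$$
This function is convex in $(\alpha_1,\alpha_2)$ and lies between $\alpha_1^2+\alpha_2^2-3\sigma^2$ and $\alpha_1^2+\alpha_2^2$. Let $\eta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Define
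$$\sigma_j=\Big(1+\frac{\|u^j\|^2}{K^2}+\frac{\|u^{j+1}\|^2}{R^2}\Big)^{1/2},\qquad w_j=\frac1{K\sigma_j^2}\sum_{t=K+1}^{2K}(b^j_t)^2,$$
$$h_j=-(a^j_1)^2-\sum_{t=2}^{2K}\Phi(a^j_t,b^j_{t-1},\sigma_j)+3\sum_{t=1}^{2K}\Phi(0,b^j_t,2\sigma_j),$$
$$S_j=2N^2\eta(w_j)\big(4\|u^{j+1}\|^2-\|Au^{j+1}\|^2\big)\ge0,$$
$$\Psi(u)=\sum_{j=1}^M\Big(h_j+S_j+2N^2\|Au^j\|^2+\tfrac1{12}\|u^j\|^2\Big).$$
While $w_j<1$, the term $S_j$ cancels the appearance of $A$ in block $j+1$.

**Lemma 6.6.** *The function $\Psi$ has the following properties.*

*(i) $\Psi(0)=0$ and $\Psi(u)\ge-72KM+\|u\|^2/24$.*

*(ii) $\|\nabla^2\Psi\|\le CN^2$ and $\|\nabla^3\Psi\|\le C$.*

*(iii) If $|b^j_t|\le2\sigma_j$ for some $j\le M$ and $t\le2K$, then $p^T\nabla^2\Psi(u)p\le-1$ for some $p$ with $\|p\|^2\le3$.*

*Proof.* (i) The bounds on $\Phi$, the inequality $a_t^2\le2b_t^2+2(a_t-b_t)^2$ and (9) give
$$h_j\ge-2N^2\|Au^j\|^2-72K\sigma_j^2.$$
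Also $\sum_jK\sigma_j^2\le KM+2\|u\|^2/C_0$. This proves (i) for large $C_0$.

(ii) The function $\Phi$ extends smoothly to $\mathbb R^3\setminus\{0\}$ and is homogeneous of degree two. So its second and third derivatives are bounded for $\sigma\ge1$. Moreover $|\partial_\sigma\Phi|\le C\sigma$, because $\psi(\xi)-\xi\psi'(\xi)$ is bounded. The function $\sigma_j$ is the norm of an affine map whose linear part has norm at most $1/R$. Hence
$$\|\nabla^k\sigma_j\|\le CR^{-k}\sigma_j^{1-k},\qquad k=1,2,3.\tag{10}$$
Along a unit vector $v$, the second and third derivatives of one term $\Phi$ are thus at most $C(\|v'\|^2+R^{-2})$. Here $v'$ collects the entries of $v$ in the first two arguments of that term. Summing over the terms gives $\|\nabla^2h_j\|,\|\nabla^3h_j\|\le C$.

The derivatives of $\eta(w_j)$ vanish unless $w_j\le4$. So (10) gives $\|\nabla^k\eta(w_j)\|\le C(R\sigma_j)^{-k}$. Since $\|u^{j+1}\|\le R\sigma_j$, the product rule yields $\|\nabla^kS_j\|\le CN^2(R\sigma_j)^{2-k}$. Now (ii) follows, because $R\ge N^2$ and each block occurs in at most two summands of $\Psi$.

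(iii) In this part, $C$ is independent of $C_0$ and $N_0$. Take the first such $j$, and the first such $t$ within block $j$. Let $p$ equal $p_t$ in block $j$ and zero elsewhere. Primes on functions of $u$ denote derivatives along $p$.

First hold all $\sigma_i$ fixed. The term of $h_j$ containing $a^j_t$ has second derivative $-2$, because $t=1$ or $|b^j_{t-1}|>2\sigma_j$. The term $-\Phi(a^j_{t+1},b^j_t,\sigma_j)$, if present, is concave. The term $\Phi(0,b^j_t,2\sigma_j)$ vanishes nearby.

Now let $\sigma_j$ and $\sigma_{j-1}$ vary. By (10), this changes the second derivative of those three terms by at most $C/R$. It changes that of each of the at most $8K$ other affected terms by at most $C/R^2$. So $(\sum_ih_i)''\le-2+C/C_0\le-7/4$.

If $j>1$, then $w_{j-1}>4$, so $S_{j-1}$ vanishes nearby. To treat $S_j$, write $\Sigma=\sigma_j^2$ and $\Theta=K\Sigma w_j$. Then
$$|\Theta'|\le4\sigma_j,\qquad\Theta''\ge0,\qquad|\Sigma'|\le4\sigma_j/K,\qquad0\le\Sigma''\le6/K^2.$$
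Where $w_j\le4$, differentiating $\Theta=K\Sigma w_j$ twice gives $|w_j'|\le C/(K\sigma_j)$ and $w_j''\ge-C/(K\sigma_j)^2$. Since $\eta$ is nonincreasing, $(\eta(w_j))''\le C/(K\sigma_j)^2$. Hence
$$S_j''\le CN^2R^2/K^2=CC_0/N^2\le1/4.$$

Finally, $\|Au^j\|^2$ is constant along $p$, and $\|u^j\|^2/12$ contributes at most $1/2$. The total is at most $-1$. ∎

Put $V(x)=\beta r_0^2\Psi(x/r_0)$. By (8) and Lemma 6.6(i), there is an absolute constant $Y$ with $V\ge2-Y$. With one more variable $y\in\mathbb R$, define
$$f(x,y)=y+\max\{0,-Y-y\}^3,\qquad c(x,y)=(V(x)-y)/\Lambda.\tag{11}$$

**Lemma 6.7.** *Problem (11) satisfies Assumption 4.1 with $z=0$ and an absolute constant $L_0$, and $\|\nabla c\|\ge1/\Lambda$. If $u=x/r_0$ satisfies the hypothesis of Lemma 6.6(iii), then $(x,y)$ is not an $(\epsilon_1,\epsilon_2)$-SOSP.*

*Proof.* Take $f_{\rm hi}=0$, $f_{\rm low}=-Y-1$ and $\gamma=\delta_f=\delta_c=1$. The origin is feasible, and $\partial_yc=-1/\Lambda$. On $\mathcal S$ we have $|y|\le C$ and $V\le1+2\Lambda$, so $\mathcal S$ is compact by Lemma 6.6(i).

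By Lemma 6.6(ii), $\|\nabla^2c\|\le CN^2\beta/\Lambda\le C$ and $\|\nabla^3c\|\le C\beta/(r_0\Lambda)=C$ everywhere. The descent lemma then gives $\|\nabla V/\Lambda\|^2\le C(V-\inf V)/\Lambda\le C$ on $\mathcal S$. The required bounds on $f$ follow from $|y|\le C$. This proves the first statement.

Suppose that $(x,y)$ and $\lambda$ satisfy the two first-order conditions. Then $y\ge V(x)-1>-Y$, so $f=y$ nearby. With $\mu=\lambda/\Lambda$, we have $|1-\mu|\le1/2$ and $\mu\|\nabla V(x)\|\le1/2$. Hence $\|\nabla V(x)\|\le1$.

For $p$ from Lemma 6.6(iii), the vector $v=(p,\nabla V(x)^Tp)$ lies in $\ker J$ and has $\|v\|^2\le6$. But
$$v^T\nabla^2\ell\,v\le-\mu\beta\le-13\epsilon_2/2<-\epsilon_2\|v\|^2.\qquad∎$$

*Proof of Theorem 5.1.* By (8), for small $c_0$ the algorithm makes fewer than $M/2$ full queries and fewer than $MKN/2$ product queries. Replace $V(x)$ by $V(\mathcal Ox)$, where $\mathcal O$ applies an independent Haar orthogonal matrix $O^j_i$ to each layer. Lemma 6.7 remains valid with $u=\mathcal Ox/r_0$.

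*Sampling the rotations.* Let $n_0=2M^2KN(N+1)$ and $D=2K+8K^3n_0$. Draw $n_0$ independent standard Gaussian vectors in $\mathbb R^D$, and let $\Xi$ be their span.

We sample each $O^j_i$ only as needed, recording the subspace $X^j_i$ on which it is known and its image $Y^j_i$. Given everything used so far, the remaining parts are independent uniform isometries from $(X^j_i)^\perp$ onto $(Y^j_i)^\perp$. So the following rules give the correct distribution.

- To compute $O^j_iv$ for $v\notin X^j_i$, take the normalized component of $v$ orthogonal to $X^j_i$. Map it to the normalized projection of the next unused Gaussian vector onto $(Y^j_i)^\perp$. The new $Y^j_i$ lies in the old $Y^j_i+\Xi$.
- To compute $(O^j_i)^Tv$, proceed symmetrically with separate randomness. The new $Y^j_i$ is the old $Y^j_i+\mathbb Rv$.

Each query, and the output, requires applying $\mathcal O$ to at most two vectors. So $n_0$ Gaussian vectors suffice.

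Let $\mathcal E_t=\operatorname{span}\{e_1,\dots,e_t\}$. For $t\le2K$, the projection of $e_t$ onto $\Xi+\mathcal E_{t-1}$ has expected squared norm $n_0/(D-t+1)\le1/(8K^3)$. By Markov's inequality and a union bound, with probability at least $3/4$,
$$|v_t|\le\|v\|/K\qquad\text{for all }t\le2K\text{ and }v\in\Xi+\mathcal E_{t-1}.\tag{12}$$

*The invariant.* Define
$$\mathcal V_{k,i}=\Xi+\operatorname{span}\{e_t:(t-1)(N+1)+i<k\}.$$
Note that $\mathcal V_{k,i'}\subseteq\mathcal V_{k+1,i}$ whenever $|i-i'|\le1$.

We keep an active block $j$ and a counter $1\le k\le KN$. The rotations of earlier blocks are completely sampled. We claim that, on the event (12), we can maintain
$$Y^j_i\subseteq\mathcal V_{k,i},\qquad Y^{j'}_i\subseteq\mathcal V_{1,i}\quad(j'>j).\tag{13}$$
Initially we sample $(O^{j'}_0)^Te_1$ for every $j'$ and set $j=k=1$, so (13) holds.

Given a query, first rotate its point and its direction. This preserves (13). Write $k=(t-1)(N+1)+l$ with $0\le l\le N$, so that $t\le K$. Then $a^j\in\Xi+\mathcal E_t$ and $b^j\in\Xi+\mathcal E_{t-1}$. By (12), for indices $t'\le2K$,
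$$|a^j_{t'}|<\sigma_j\quad(t'>t),\qquad|b^j_{t'}|<\sigma_j\quad(t'\ge t).\tag{14}$$
The same holds in later blocks with $t=1$. If these inequalities ever fail, the simulation samples all rotations completely and continues with the true function. It is therefore exact whether or not (12) occurs.

By (14), $w_{j'}<1$ for all $j'\ge j$, and every term $\Phi$ involving a coordinate listed in (14) vanishes nearby. So near the query point, $\Psi$ is a smooth function of the following quantities only:

- the blocks $u^1,\dots,u^{j-1}$;
- $a^j_1,\dots,a^j_t$, $b^j_1,\dots,b^j_{t-1}$ and $\|Au^j\|^2$;
- $\|u^{j'}\|^2$ and $a^{j'}_1$ for $j'\ge j$.

Consider a product query. The matrix $A^TA$ couples only adjacent layers. By the chain rule, layer $i$ of the gradient and of the Hessian-vector product therefore lies in $\mathcal V_{k+1,i}$ in block $j$, and in $\mathcal V_{1,i}$ in later blocks. Rotating these answers back preserves (13), with $k$ increased by one. If now $k>KN$, sample block $j$ completely, increase $j$ and reset $k=1$.

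For a full query, sample block $j$ completely. Norms are invariant under rotation, and the vectors $(O^{j'}_0)^Te_1$ are known. So the list above shows that the rotated function is now determined near the query point. Answer without further sampling, increase $j$ and reset $k=1$. This proves the claim.

*Conclusion.* Each increase of $j$ takes one full query or $KN$ product queries. So $j\le M$ when the algorithm stops. On the event (12), its rotated output satisfies (14), and by Lemma 6.7 it is not an $(\epsilon_1,\epsilon_2)$-SOSP. Averaging over $\mathcal O$ gives a fixed problem with success probability at most $1/4$. Its dimension $M(N+1)D+1$ is polynomial in $T_0$. ∎

*Proof of Corollary 5.2.* One full query suffices to form $\bar H$ or $\bar E$. So the upper bounds follow from (7), with $n$ and $\bar m$ replaced by $\pi$.

For the lower bounds, take $\Lambda=1/\epsilon_1$ in (i) and $\Lambda=1$ in (ii). In the latter case the hard problem satisfies GLICQ with $\|\nabla c\|\ge1$. Let $\kappa=\min\{\pi^{2/5},\Lambda/\epsilon_2\}$. Since $\kappa^{5/2}\le\pi$, an algorithm of cost at most $c_0T_0\sqrt\kappa$ obeys both budgets in Theorem 5.1. ∎

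## 7 Future work

Three questions remain. First, is $n^{1/5}$ optimal when the dimension, rather than the price of a Hessian, is prescribed? Second, the terms $(n\epsilon_2^2)^{1/3}$, $(\bar m\epsilon_2)^{1/3}$ and $\bar m^{1/2}\epsilon_2^{5/4}$ in Theorem 4.2 matter only for $n>\epsilon_2^{-5/2}$, and we have no matching lower bounds for them. Third, we have not tested the method numerically. A practical version should choose $r$ and $\kappa$ adaptively and limit the memory used by the preconditioner.

## Appendix A. The Lanczos oracle and conjugate gradients

**Lanczos oracle** ([11]; [14, Lemma 2]). Let $A$ be a symmetric $n\times n$ matrix with $\|A\|\le U_0$. Run the Lanczos method from a uniformly random unit vector for
$$\min\Big\{n,\ 1+\Big\lceil\tfrac12\ln(2.75n/\delta^2)\sqrt{U_0/\varepsilon}\Big\rceil\Big\}$$
iterations, and return a unit vector $v$ with $v^TAv\le-\varepsilon/2$ if one is found. If $\lambda_{\min}(A)<-\varepsilon$, such a vector is returned with probability at least $1-\delta$.

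**Preconditioned CG** ([12, Chapter 5]). Let $W,B\succ0$, and let $B^{-1/2}WB^{-1/2}$ have condition number at most $\kappa_0$. Apply CG with preconditioner $B$ to $Wd=-g$ from $0$, stopping early if the solution $d^*$ is reached. After $k$ iterations,
$$g^Td=-\|d\|_W^2,\qquad\|d-d^*\|_W\le2e^{-2k/(\sqrt{\kappa_0}+1)}\|d^*\|_W.$$
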